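# THE EXACT TRADE-OFF BETWEEN RUNS AND ABORTS IN LEARNING RELIABLE LIPSCHITZ CASCADES UNDER GAUSSIAN NOISE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study multi-stage processes with unknown $L$-Lipschitz transitions and Gaussian process noise, in which a run is aborted when an intermediate outcome fails a known inspection. Given that some policy aborts with probability at most $\delta$, the learner must find a policy of nearly the same reliability and nearly the best reward. For fixed depth and dimensions, with $\delta\to0$ and noise at least $1/\mathrm{polylog}(1/\delta)$, we determine the minimax frontier between a budget of $\delta^{-\tau}$ runs and a budget of $\delta^{-\alpha}$ aborted runs. In deep cascades the frontier changes discontinuously at $L=1/\sqrt3$. Up to this value, polylogarithmically many aborts and any run exponent above $9/16$ suffice at every depth. Above it, so few aborts force the run exponent to $1$ as the depth grows. For $1/\sqrt3<L<1$, tolerating $\delta^{-\alpha}$ aborts lowers the limiting run exponent by an amount of order $\alpha^{\beta}$, for an explicit $\beta\in(0,1)$. The results concern sample complexity and treat planning as exact.

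## 1 INTRODUCTION

In sequential synthesis and manufacturing, a part that fails an inspection is discarded and nothing is learned about the later stages. Anonymous (2027) formalised this as multi-stage Bayesian optimisation with *stopping constraints*. They proved sublinear bounds on aborts and regret when constraints are checked before the noise acts, no reachable state is a dead end, and the optimal policy keeps a fixed margin. They left open the case of noisy outcomes inspected after the transition, and the balance between exploration and aborts under a finite budget.

These two questions are linked. When noise acts before an inspection, even the best policy generally aborts with some small probability $\delta$. Matching this reliability requires knowing how to react in rare states. A cautious learner can wait until the noise produces those states. A bolder learner can steer towards them, at the price of scrapping parts that a good policy would have saved. We therefore ask: **how many runs does a learner save by accepting a given number of aborts?**

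Additive regret bounds do not answer this, since after $T$ runs they do not resolve probabilities below $1/T$. Testing reliability from pass/fail outcomes alone takes order $1/\delta$ runs (Butler & Finelli, 1993; Shalev-Shwartz & Shashua, 2016). Appendix A discusses further related work.

**Contributions.** For Lipschitz transitions, Gaussian noise and known inspection sets, we answer the question at the level of exponents. Dead ends are allowed and no margin is assumed.

- We give an algorithm that explores at a fixed price per abort and attains a curve $\tau=\theta_H(\alpha)$, defined by a finite-dimensional variational problem (Theorem 1). It returns a policy with near-optimal reward and abort probability at most $(1+\eta)\delta$.
- We prove that no algorithm goes below this curve, even with two actions, a two-dimensional state and smooth transitions (Theorem 2).
- We solve the variational problem in closed form for unlimited aborts (Theorem 3). For deep cascades we prove the jump at $L=1/\sqrt3$ and the power law that governs the value of aborts above it (Theorem 4).

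For example, take $L=3/4$ and 21 stages. As $\delta\to0$, $\delta^{-0.70}$ runs suffice when aborts are tolerated. With polylogarithmically many aborts, $\delta^{-0.97}$ runs do not suffice in the worst case.

## 2 PROBLEM SETTING, REGULARITY AND FEASIBILITY ASSUMPTIONS

### 2.1 Problem Setting

A run has $H\ge2$ stages and starts from a fixed $s_0\in\mathbb R^{d_s}$. At stage $h\in\{0,\dots,H-1\}$ the learner chooses $a_h$ in a compact set $\mathcal A_h\subseteq[0,1]^{d_a}$ and observes

$$s_{h+1}=f_h(s_h,a_h)+\epsilon_h,\qquad \epsilon_h\sim\mathcal N(0,\sigma^2I)\ \text{ independently}.$$

The run is aborted if $s_{h+1}\notin K_{h+1}$. A completed run earns $\mathcal J(s_H)\in[0,1]$, and an aborted run earns zero. The maps $f_h$ are unknown. The Borel sets $K_h$, the Borel function $\mathcal J$ and $\sigma\in(0,1]$ are known.

The model includes unknown constraint functions $g_{h,j}(s,a)$ whose values fluctuate with the process. One appends them to $f_h$ as output coordinates and lets $K_{h+1}$ require these coordinates to be nonnegative. Our lower bound has this form. Some knowledge of $K_h$ is necessary: an unknown hole of probability $3\delta$, placed behind one of two actions with distant outcomes, takes order $1/\delta$ runs to find.

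A policy $\pi$ may depend on the history of the run and on a random seed. Write $p(\pi)$ for its abort probability and $v(\pi)$ for its expected reward, and let

$$v^\star_\delta=\sup\{v(\pi):p(\pi)\le\delta\}.$$

A learner with *budget* $(T,A)$ performs at most $T$ runs, of which at most $A$ abort, and then returns a policy.

### 2.2 Regularity and Feasibility Assumptions

**Assumption 1 (Regularity).** For known $L,B>0$, we have $\|s_0\|\le B$, $\|f_h\|\le B$ and

$$\|f_h(s,a)-f_h(s',a')\|\le L\|s-s'\|+B\|a-a'\|$$

on $\mathbb R^{d_s}\times\mathcal A_h$, in the Euclidean norm.

For suitable $L$ and $B$, this holds on any RKHS ball of the squared exponential kernel or of a Matérn kernel with smoothness above one.

**Assumption 2 (Feasibility).** Some policy has $p(\pi)\le\delta$, where $\delta$ is known.

## 3 METHODOLOGY

### 3.1 Known Cells

Fix an accuracy $\eta\in(0,1)$ and exponents $\tau,\alpha'$. Put $R=\sqrt{2\log(1/\delta)}$ and $\gamma=\sigma/R^2$. At each stage, partition $\{\|s\|\le B+2\sigma R\}\times\mathcal A_h$ into product cells on which every map satisfying Assumption 1 varies by at most $\gamma/4$. This takes $N=O((R^3/\sigma)^{d_s+d_a})$ cells in total.

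A cell becomes *known* once $n_0=\lceil CR^4\log(2N/\eta)\rceil$ outcomes have been recorded in it, where $C$ depends on $d_s$. Their average defines $\hat f_h$ on the cell. All other state–action pairs are *unknown*.

Let $\mathrm{hit}(\pi)$ be the probability that $\pi$ executes an unknown pair. Let $\mathrm{ab}(\pi)$ be the probability that it aborts without having done so. Both depend only on the transitions in known cells, so replacing $f$ by $\hat f$ defines estimates $\widehat{\mathrm{hit}}$ and $\widehat{\mathrm{ab}}$.

### 3.2 Overall Algorithm

**Algorithm 1.**

1. While some policy satisfies
$$\widehat{\mathrm{hit}}(\pi)-\delta^{\alpha'}\,\widehat{\mathrm{ab}}(\pi)>\delta^\tau,\tag{1}$$
run it once. Record the outcome of its first unknown pair, if that pair lies in a cell.
2. Let $\mathcal F$ be the set of processes that satisfy Assumption 1 and lie within $\gamma/2$ of $\hat f$ on all known cells.
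3. Among the policies with $\sup_{f'\in\mathcal F}p_{f'}(\pi)\le(1+\eta)\delta$, return one that maximises $\inf_{f'\in\mathcal F}v_{f'}(\pi)$ to within $\eta/4$.

If the budget runs out or no policy qualifies, the output is arbitrary. The left side of Eq. 1 is maximised by value iteration with payoff $1$ at an unknown pair and $-\delta^{\alpha'}$ at an abort. The learner thus accepts $\delta^{-\alpha'}$ aborts per new observation.

## 4 THEORETICAL ANALYSIS

### 4.1 The Frontier

Let $\kappa=L/\sqrt{1+L^2}$ and $x_+=\max\{x,0\}$.

**Definition 1.** A *profile* of length $k$ consists of nonnegative numbers with

$$b_0=1,\qquad e_j\le\kappa b_j,\qquad b_{j+1}^2=b_j^2-e_j^2\qquad(0\le j<k).$$

A *detour* is a sequence with $D_0=D_k=0$ and $0\le D_{j+1}\le b_j+e_j$. Put

$$y_j=(LD_j+e_j-D_{j+1})_+,\qquad Y_j=\Big(\sum_{i=j}^{k-1}y_i^2\Big)^{1/2}.$$

The *cost* of the detour is $Y_0^2$. It is *$\alpha$-admissible* if

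$$Y_j^2\le\alpha+(b_j-LD_j)_+^2\qquad(0\le j<k).\tag{2}$$

For $\alpha\ge0$, let $\theta_H(\alpha)$ be the supremum, over profiles of length $H-1$, of the least cost of an $\alpha$-admissible detour.

To interpret this, measure lengths in units of $\sigma R$. A disturbance of size $e$ then has probability about $\delta^{e^2}$. A profile describes a rare trajectory with disturbances $e_j$, along which a reliable policy must keep its conditional abort probability below $\delta^{b_j^2}$. A detour reaches the same endpoint while staying at distance $D_j$ from that trajectory, and needs disturbances $y_j$. From stage $j$ it arrives with probability $\delta^{Y_j^2}$ and risks an abort with probability $\delta^{(b_j-LD_j)_+^2}$. Eq. 2 bounds the number of aborts per arrival.

The condition $e_j\le\kappa b_j$ is equivalent to $e_j\le Lb_{j+1}$. The detour $D\equiv0$ is always admissible, so $\theta_H(\alpha)\le1-(1+L^2)^{1-H}<1$. Prepending a step with $e_0=0$ does not change the least cost, because $D_1=0$ is then optimal. Hence $\theta_H(\alpha)$ is nondecreasing in $H$. It is nonincreasing in $\alpha$.

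**Theorem 1 (Upper bound).** *Fix $H,L,B,d_s,d_a,\eta$, together with $\alpha\ge0$ and $\tau\in(\theta_H(\alpha),1)$. Let $\alpha'>\alpha$, or let $\alpha'=\alpha=0$. There is $\delta_0>0$ such that the following holds for all $\delta\le\delta_0$, all $\sigma\in(0,1]$ and every process satisfying Assumptions 1 and 2. With budget*

$$T=P\delta^{-\tau},\qquad A=P\delta^{-\alpha'},\qquad P=20n_0N/\eta=\mathrm{poly}\big(\log(1/\delta),1/\sigma\big),$$

*Algorithm 1 returns, with probability at least $1-\eta$, a policy with $p(\hat\pi)\le(1+\eta)\delta$ and $v(\hat\pi)\ge v^\star_\delta-\eta$.*

The proof has two parts. When exploration stops, few unknown states remain near the end of any trajectory described by a profile, since a detour would otherwise satisfy Eq. 1. States produced by larger disturbances need not be learned at all. For them, the loss from copying the action of a nearby known state is outweighed by their rarity. The constant $\kappa$ is the point at which these two effects balance.

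**Theorem 2 (Lower bound).** *Fix $H\ge2$, $L>0$, $\alpha\ge0$ and $0<\tau<\theta_H(\alpha)$. There are constants $c,B>0$, a noise level $\sigma\asymp(\log(1/\delta))^{-1/2}$, and two processes such that:*

- *They have $d_s=2$, two actions, half-plane inspections and $\mathcal J\equiv1$. Their transitions are $C^\infty$, compactly supported and independent of $\delta$. Both satisfy Assumption 1, and Assumption 2 for small $\delta$.*
- *On one of the two, any given learner with budget $(\delta^{-\tau},\delta^{-\alpha-c})$ returns a policy with $p(\hat\pi)>\delta^{1-c}$ with probability at least $1/2-o(1)$ as $\delta\to0$.*

When $1/\sigma$ is polylogarithmic in $1/\delta$, so is $P$. The two theorems then decide every pair of exponents off the graph of $\theta_H$, with vertical segments filled in at any jumps. The hard transitions lie in every Matérn RKHS, so Matérn smoothness with a large enough norm bound does not improve the frontier.

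### 4.2 The Value of Aborts

Put $\chi=1+\kappa-\kappa^2$, $G=1+L^2-\chi^2L^2$ and $\Lambda_k=\sum_{i=0}^{k-1}L^{2i}$.

**Theorem 3 (Unlimited aborts).** *We have $G\in(0,1]$, and $\theta_2(\alpha)=\kappa^2$ for all $\alpha$. For $H\ge3$,*

$$\theta_H(\alpha)=\theta_H^{\rm free}:=1-\frac{G}{\Lambda_{H-1}}\qquad\text{whenever }\alpha\ge\theta_H^{\rm free}.$$

For deep cascades, define $\theta_\infty(\alpha)=\lim_{H\to\infty}\theta_H(\alpha)$. Thus $\delta\to0$ is taken first. For $1/\sqrt3<L<1$, define

$$F(x)=(1-x)\Big(1+\frac{x}{L\sqrt{1-x^2}}\Big),\qquad \beta=\max_{0<x\le\kappa}\frac{\log F(x)}{\log(1-x^2)}.$$

**Theorem 4 (Deep cascades).**

*(a) If $L\le1/\sqrt3$, then $\theta_\infty(0)\le(1+\kappa)^2/4\le9/16$.*

*(b) If $1/\sqrt3<L<1$, then $\sqrt{\theta_H(0)}\ge1-(2-2\kappa)^{H-1}$, so $\theta_\infty(0)=1$. Moreover $\beta\in(0,1)$, and there are $c_L,C_L>0$ with*

$$c_L\,\alpha^\beta\le1-\theta_\infty(\alpha)\le C_L\,\alpha^\beta\qquad(0<\alpha<1).$$

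*(c) If $L\ge1$, then $\theta_\infty\equiv1$.*

In regime (b), a learner that avoids aborts has the same limiting exponent as pass/fail testing, although it observes every state and every stage is a contraction. Since $\beta<1$, the frontier has infinite slope at $\alpha=0$. A small abort exponent therefore buys a much larger reduction in the run exponent.

For the example of Section 1, $L=3/4$ gives $\kappa=3/5$. Then $\theta_H^{\rm free}\le1-G(1-L^2)<0.695$, whereas $\theta_{21}(0)\ge(1-0.8^{20})^2>0.977$.

## 5 CONCLUSION

We determined the minimax exponents of runs and aborts for learning a reliable policy in a Lipschitz cascade with Gaussian noise and known inspections. Tolerating aborts can save a polynomial factor in runs. For deep contracting cascades it is necessary for any depth-uniform improvement on the exponent $1$ exactly when $L>1/\sqrt3$.

**Limitations and Future Work.** The guarantees concern the returned policy rather than cumulative regret. They are asymptotic in $\delta$ and use the Gaussian tails of the noise. The degree of $P$ grows with the dimensions, and we do not bound the cost of step 3. The lower bound does not cover analytic kernels, for which the frontier remains open.

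## A RELATED WORK

**Multi-Stage and Failure-Aware Optimisation.** Kusakawa et al. (2022) and Li & Scarlett (2024) analyse cascades without stopping constraints. The latter also combine an RKHS ball with a Lipschitz bound. Iwazaki et al. (2023) study single-stage optimisation with failed evaluations, and Marco et al. (2020) introduce a separate budget of failures. Our setting and question come from Anonymous (2027).

**Reinforcement Learning.** Kakade et al. (2020) and Flynn et al. (2026) bound additive regret for kernel dynamics with Gaussian noise. Xiong et al. (2023) study regret and step-wise violations in tabular models. Prajapat et al. (2025) learn dynamics while maintaining safety. Our known cells follow Kearns & Singh (2002) and Brafman & Tennenholtz (2002).

**Rare Failures.** Shalev-Shwartz & Shashua (2016) validate a system with fewer than $1/\delta$ samples when failure is a conjunction of approximately independent events. Yanambaka Venkata et al. (2026) study certification of sequential risk with checkpoints. For chance constraints of known form, Nemirovski & Shapiro (2006) and Choi et al. (2024) reduce sample sizes by rescaling, and Blanchet et al. (2024) derive scaling laws. Buckingham et al. (2026) develop Bayesian optimisation methods for reliability. We know of no earlier characterisation of the joint cost in runs and failures when rare states must be reached through unknown dynamics. Measuring rare paths by noise energy is classical (Freidlin & Wentzell, 1984), as is the reliability index (Hasofer & Lind, 1974).

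## B PRELIMINARIES

Let $k=H-1$. In Appendices B and C.1 we divide all lengths by $\sigma R$. This leaves $L$ unchanged and gives $\epsilon\sim\mathcal N(0,R^{-2}I)$ and $\gamma=R^{-3}$. Terms $o(1)$ refer to $R\to\infty$ and are uniform over processes and over $\sigma$. We use the following standard estimates.

- The noise density at $x$ is at most $R^{d_s}\delta^{\|x\|^2}$, and $\mathbb P(\|\epsilon\|>2)\le\delta^{4-o(1)}$.
- For all $x$, $\Phi(-Rx)\le\delta^{x_+^2}$. Uniformly for $x$ bounded above, $\Phi(-Rx)\ge\delta^{x_+^2+o(1)}$.

Define the *index* of a probability $u$ by $I(u)=-\Phi^{-1}(u)/R$.

**Lemma 1 (Cohen et al., 2019; Salman et al., 2019).** *For Borel $U:\mathbb R^{d_s}\to[0,1]$, the map $m\mapsto I(\mathbb E\,U(m+\epsilon))$ is $1$-Lipschitz or identically infinite.*

**Lemma 2.** *Run one policy in two processes whose transitions differ by at most $\gamma$ on all pairs executed before a stopping time. For large $R$, every $[0,1]$-valued function $\Psi$ of the seed and the stopped history satisfies $\mathbb E'\Psi\le(1+o(1))\,\mathbb E\Psi+\delta^3$.*

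*Proof.* Outside an event of $\mathbb P'$-probability at most $\delta^3$, all noises have norm at most $2$. The log-likelihood ratio is then at most $HR^2(2\gamma+\gamma^2/2)=o(1)$. □

Let $u_h(s,a)$ be the least abort probability attainable when $a$ is executed in state $s$ at stage $h$. It is defined for every $s\in\mathbb R^{d_s}$. Put

$$q_h(s,a)=I(u_h(s,a)),\qquad q_h(s)=\max_aq_h(s,a).$$

By dynamic programming, $u_h(s,a)=\mathbb E\,U(f_h(s,a)+\epsilon)$ for a function $U$ with values in $[0,1]$. Lemma 1 shows that both indices are $L$-Lipschitz in $s$. A maximising action exists and can be chosen measurably. We call it *safest*.

## C PROOFS

### C.1 Proof of the Upper Bound

**Lemma 3 (Exploration).** *For large $R$, with probability at least $1-\eta$, step 1 ends within budget, $f\in\mathcal F$, and*

$$\mathrm{hit}(\pi)\le3\delta^\tau+4\delta^{\alpha'}\mathrm{ab}(\pi)\qquad\text{for every }\pi.\tag{3}$$

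*Proof.* Whether an outcome is recorded is decided before its noise is drawn, so the noises recorded in a cell are independent Gaussians. By the choice of $n_0$, with probability at least $1-\eta/2$ their average has norm at most $\gamma/4$ in every known cell. The estimates are then *accurate*, meaning that $\|\hat f-f\|\le\gamma/2$ on known cells.

Suppose the current estimates are accurate. By Lemma 2, each of $\mathrm{hit}$ and $\mathrm{ab}$ is at most twice its estimate plus $\delta^3$, and conversely. If no policy satisfies Eq. 1, then Eq. 3 follows.

Otherwise let $\pi$ be the executed policy, and let $r$ be the probability that the run records an outcome. States leave the partitioned region with probability at most $\delta^3$. Hence

$$r\ge\mathrm{hit}(\pi)-\delta^3\ge\tfrac14\big(\delta^\tau+\delta^{\alpha'}\mathrm{ab}(\pi)\big).$$

The run aborts with probability at most $\mathrm{ab}(\pi)+\mathrm{hit}(\pi)\le6\delta^{-\alpha'}r$.

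At most $n_0N$ outcomes are ever recorded. Up to the first inaccurate estimate, the expected numbers of runs and aborts are therefore at most $4n_0N\delta^{-\tau}$ and $6n_0N\delta^{-\alpha'}$. By Markov's inequality, the budget is exhausted in this period with probability at most $\eta/2$. □

We now fix the final known cells and work on the event of Lemma 3. Let $Z_h$ be the set of $s\in K_h$ at which some action is unknown, with $K_0=\mathbb R^{d_s}$. Let $\varrho=R^{-1/2}$, and let $\lambda\in(0,(1-\kappa)/2)$ be a small constant.

A *chain* of length $n\le k$ is a sequence $x_0=s_0,a_0,x_1,\dots,x_n$ such that, for $j<n$,

$$e_j:=\|x_{j+1}-f_j(x_j,a_j)\|\le(\kappa+\lambda)b_j,\qquad q_j(x_j,a_j)\ge b_j-r_j.$$

Here $b_0=1$, $b_{j+1}^2=b_j^2-e_j^2$, and the tolerances $r_j$ are chosen in the next lemma. All $b_j$ exceed a constant $b_{\min}>0$ that does not depend on $\lambda$. We take $\lambda$ small enough that $e_j\le b_j-\lambda$.

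**Lemma 4 (Chains can be continued).** *One can choose $r_j=o(1)$ with $r_j\ge\varrho$ so that every chain satisfies $q_n(x_n)\ge b_n-r_n$. Moreover, if $j<n$ and $\|x-f_j(x_j,a_j)\|\le b_j-\lambda$, then*

$$\mathbb P\big(x+\epsilon\in K_{j+1},\ \|\epsilon\|\le\varrho\big)=1-o(1).\tag{4}$$

*Proof.* Assumption 2 gives $q_0(s_0)\ge I(\delta)=1-o(1)$, which determines $r_0$. Suppose $r_0,\dots,r_{n-1}$ have been chosen. For $j<n$,

$$\mathbb P\big(f_j(x_j,a_j)+\epsilon\notin K_{j+1}\big)\le u_j(x_j,a_j)\le\Phi(-R(b_j-r_j)).$$

Lemma 1 gives $\mathbb P(x+\epsilon\notin K_{j+1})\le\Phi(-R(\lambda-r_j))=o(1)$, which proves Eq. 4.

Let $S$ be the part of $K_n$ within $\varrho$ of $x_n$. By Eq. 4 and Lemma 1, the outcome of $(x_{n-1},a_{n-1})$ lies in $S$ with probability at least $\Phi(-Re_{n-1})$. Thus

$$\Phi(-R(b_{n-1}-r_{n-1}))\ge u_{n-1}(x_{n-1},a_{n-1})\ge\Phi(-Re_{n-1})\,\Phi\big(-R(q_n(x_n)+L\varrho)\big).$$

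If $q_n(x_n)\le1$, comparing exponents gives $q_n(x_n)_+^2\ge b_n^2-o(1)$. In either case $q_n(x_n)\ge b_n-o(1)$ uniformly, which determines $r_n$. □

**Lemma 5 (Strict admissibility).** *There is $c_0>0$ such that every profile of length $1\le n\le k$ has a detour with*

$$Y_0^2\le\tau-c_0,\qquad Y_j^2\le\alpha'-c_0+(b_j-LD_j)_+^2\quad(j<n).$$

*Proof.* If $\alpha'>\alpha$, take an optimal $\alpha$-admissible detour. If $\alpha'=\alpha=0$, let $D$ be optimal. Then $LD_j\le b_j$, since otherwise $y_j>0$ while Eq. 2 forces $Y_j=0$.

Consider $D'=(1-t)D$. By convexity, $y'_j\le(1-t)y_j+te_j$, so

$$Y_j'\le(1-t)(b_j-LD_j)+t\sqrt{b_j^2-b_n^2}\le b_j-LD_j'-tb_n^2/2.$$

Also $Y_0'\le Y_0+t$ and $b_n^2\ge(1+L^2)^{-k}$. A small constant $t$ gives the claim. □

**Lemma 6 (Coverage).** *For a small enough constant $\lambda$ and large $R$, we have $s_0\notin Z_0$, and every chain of length $n\ge1$ satisfies $\mathbb P(x_n+\epsilon\in Z_n)\le\Phi(-R\lambda)\le\delta^{\lambda^2}$.*

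*Proof.* If $s_0\in Z_0$, some policy has $\mathrm{hit}=1$ and $\mathrm{ab}=0$, contrary to Eq. 3. Now suppose that a chain violates the second claim. Constants in $O(\lambda)$ depend only on $H$ and $L$.

Truncating the ratios $e_j/b_j$ at $\kappa$ gives a profile $(\bar b,\bar e)$ within $O(\lambda)$ of $(b,e)$. Take its detour from Lemma 5.

*Waypoints.* We construct points $x_j'$ with $\|x_j'-x_j\|\le D_j+O(\lambda)$, starting from $x_0'=s_0$. Given $x'_j$, put $m=f_j(x_j,a_j)$, $m'=f_j(x_j',a_j)$ and $t=\bar e_j-D_{j+1}\in[-\bar b_j,\bar e_j]$. Then $\|m'-m\|\le LD_j+O(\lambda)$.

- If $j=n-1$, let $x_n'=x_n$.
- Otherwise, if $t\ge0$, let $x_{j+1}'$ lie on the segment from $m$ to $x_{j+1}$, at distance $\min\{t,e_j\}$ from $m$.
- Otherwise, let it lie on the segment from $m$ to $m'$, at distance $\min\{-t,\ b_j-\lambda,\ \|m'-m\|\}$ from $m$.

Since $y_j=(LD_j+t)_+$, in each case

$$\|x_{j+1}'-x_{j+1}\|\le D_{j+1}+O(\lambda),\qquad\|x_{j+1}'-m'\|\le y_j+O(\lambda),\qquad\|x_{j+1}'-m\|\le b_j-\lambda.$$

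*An exploring policy.* Call a run *on track* at stage $j<n$ if it is alive and $\|s_i-x_i'\|\le\varrho$ for all $i\le j$. Let $\pi$ play $a_j$ while on track. If the run is on track at stage $n-1$ and $s_n\in Z_n$, it plays an unknown action. In all other cases it plays safest actions. Let $P_j$ be the probability of being on track at stage $j$.

By Eq. 4 and Lemma 1, a run on track at stage $i<n-1$ stays on track with probability at least $\delta^{y_i^2+O(\lambda)}$. By our supposition and Lemma 1, the same bound holds at $i=n-1$ for entering $Z_n$. Hence

$$\mathrm{hit}(\pi)\ge P_j\,\delta^{Y_j^2+O(\lambda)}\qquad(j<n).$$

A run that aborts without a hit has played $a_j$ at its last stage on track and safest actions afterwards. On track we have $q_j(s_j,a_j)\ge\bar b_j-LD_j-O(\lambda)$. Therefore

$$\mathrm{ab}(\pi)\le\sum_{j<n}P_j\,\delta^{(\bar b_j-LD_j)_+^2-O(\lambda)}\le n\,\delta^{-\alpha'+c_0-O(\lambda)}\,\mathrm{hit}(\pi).$$

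Since $P_0=1$, we also have $\mathrm{hit}(\pi)\ge\delta^{\tau-c_0+O(\lambda)}$. For small $\lambda$ and large $R$, these two bounds contradict Eq. 3. □

Fix such a $\lambda$. We next define a *fallback policy* that copies actions from known pairs. Put $\hat q_H=+\infty$. For $h=k,\dots,0$, let $\hat U_{h+1}$ equal $\Phi(-R\hat q_{h+1})$ on $K_{h+1}$ and $1$ elsewhere, and set

$$\hat q_h(s)=\sup_{(\tilde s,\tilde a)\text{ known}}\Big\{I\big(\mathbb E\,\hat U_{h+1}(f_h(\tilde s,\tilde a)+\epsilon)\big)-L\|s-\tilde s\|\Big\}-2\gamma.$$

This function is $L$-Lipschitz. The fallback plays the action $\tilde a$ of a pair within $\gamma$ of the supremum, chosen from a countable dense set of known pairs.

Every $f'\in\mathcal F$ satisfies $\|f'_h(s,\tilde a)-f_h(\tilde s,\tilde a)\|\le L\|s-\tilde s\|+\gamma$. By Lemma 1 and backward induction, the fallback started from $(h,s)$ aborts with probability at most $\Phi(-R\hat q_h(s))$ in every process of $\mathcal F$.

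**Lemma 7 (Extrapolation).** *Consider a chain of length $n$.*

*(i) $\hat q_n(x_n)\ge b_n-o(1)$.*

*(ii) If $q_n(x_n,a)\ge b_n-r_n$ and $s$ is at distance $e$ from $f_n(x_n,a)$, then*

$$e^2+\hat q_{n+1}(s)_+^2\ge b_n^2+\lambda^2b_n^2\,\mathbb 1\{e>(\kappa+\lambda)b_n\}-o(1).$$

*Proof.* We use backward induction on $n$. Part (ii) is trivial for $n=k$.

For $n<k$, we derive (ii) from (i) at $n+1$. If $e\le(\kappa+\lambda)b_n$, then $s$ extends the chain and (i) gives the claim. Otherwise write $e=\kappa b_n+t$ with $t>\lambda b_n$. The point at distance $\kappa b_n$ from $f_n(x_n,a)$ towards $s$ extends the chain, with $b_{n+1}=b':=b_n/\sqrt{1+L^2}$. Hence $\hat q_{n+1}(s)\ge b'-Lt-o(1)$. Since $Lb'=\kappa b_n$, the linear terms in $t$ cancel:

$$(\kappa b_n+t)^2+(b'-Lt)_+^2\ge(\kappa b_n+t)^2+b'^2-2Lb't=b_n^2+t^2.$$

We now derive (i) from (ii) at the same $n$. Let $a$ be safest at $x_n$, so that (ii) applies by Lemma 4. Integrating (ii) against the noise density over $\|\epsilon\|\le2$ gives

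$$\mathbb E\,\hat U_{n+1}(f_n(x_n,a)+\epsilon)\le u_n(x_n,a)+\delta^{b_n^2-o(1)}+\mathbb P(\|\epsilon\|>2)\le\delta^{b_n^2-o(1)}.$$

By Eq. 4 and Lemma 6, some $\tilde s\in K_n\setminus Z_n$ lies within $\varrho$ of $x_n$. For $n=0$ take $\tilde s=s_0$. The pair $(\tilde s,a)$ is known, so Lemma 1 gives $\hat q_n(x_n)\ge b_n-o(1)-2L\varrho-2\gamma$. □

*Proof of Theorem 1.* Choose $\pi^\star$ with $p(\pi^\star)\le\delta$ and $v(\pi^\star)\ge v_\delta^\star-\eta/4$. We construct a policy $\pi^\circ$ that is good in every process of $\mathcal F$. It is used only in the analysis, so it may depend on $f$.

The policy follows $\pi^\star$ until that policy proposes an action with $q_h(s_h,a)<b_h-r_h$. From this *override* onwards it plays safest actions. In either mode, it *hands over* to the fallback at the first stage $h\le k$ at which the live history is not a chain or $s_h\in Z_h$. By Lemma 4, all actions before the handover satisfy the index condition of a chain. All pairs executed before the handover are known.

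*Reliability.* Let $\Psi=1$ if the run aborts before a handover. Let $\Psi=\Phi(-R\hat q_h(s_h))$ if it hands over at stage $h$, and $\Psi=0$ otherwise. Under $f$, the first case has probability at most $\delta$, because switching permanently to safest actions cannot increase the abort probability of $\pi^\star$.

Condition on a history that is a chain of length $n<k$, and on the next action. Let $\mathcal B$ be the ball of radius $(\kappa+\lambda)b_n$ around the next mean. By Lemma 7(ii), handovers outside $\mathcal B$ contribute at most $\delta^{b_n^2+\lambda^2b_{\min}^2-o(1)}$ to the conditional mean of $\Psi$. Those inside contribute at most $\delta^{b_n^2-o(1)}\,\mathrm{vol}(Z_{n+1}\cap\mathcal B)$.

Cover $\mathcal B$ by $O(R^{d_s})$ balls of radius $1/R$ centred in $\mathcal B$. Each centre extends the chain, and the Gaussian density about it is $\Omega(R^{d_s})$ on its ball. Lemma 6 therefore gives $\mathrm{vol}(Z_{n+1}\cap\mathcal B)=O(\delta^{\lambda^2})$.

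Along a chain, $\delta^{b_n^2}=\delta\prod_{j<n}\delta^{-\|\epsilon_j\|^2}$ and $\|\epsilon_j\|\le1$. The density bound gives $\mathbb E[\delta^{b_n^2}\mathbb 1\{\text{chain}\}]\le\delta^{1-o(1)}$. Summing over $n$,

$$\mathbb E_f\Psi\le\delta+\delta^{1+\lambda^2b_{\min}^2-o(1)}=(1+o(1))\delta.$$

The fallback guarantee and Lemma 2 now give $p_{f'}(\pi^\circ)\le\mathbb E_{f'}\Psi\le(1+o(1))\delta$ for every $f'\in\mathcal F$.

*Reward.* Under $f$, leaving $\mathcal B$ has probability $o(1)$. So does entering $Z_{n+1}$, by Lemma 6 applied to the centre of $\mathcal B$. At an override, the conditional abort probability of $\pi^\star$ is at least $\Phi(-R(1-\varrho))$. An override thus has probability at most $\delta/\Phi(-R+\sqrt R)=o(1)$.

Apply Lemma 2, with the roles of the processes exchanged, to the reward earned without override or handover. This gives $v_{f'}(\pi^\circ)\ge v(\pi^\star)-o(1)$ for every $f'\in\mathcal F$.

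For small $\delta$, the policy $\pi^\circ$ therefore qualifies in step 3, with worst-case reward at least $v_\delta^\star-\eta/2$. Since $f\in\mathcal F$, the returned policy has both claimed properties. □

### C.2 Proof of the Lower Bound

*Proof of Theorem 2.* Choose a profile of length $k$ whose $\alpha$-admissible detours all cost more than $\tau$. In this proof $R$ is a free parameter, $\sigma=1/R$ and $\delta_1=e^{-R^2/2}$. We set $\delta$ at the end. We first use Lipschitz transitions and smooth them afterwards.

Let $\zeta\in(0,\min\{1/2,1-\tau\})$ be small and let $M=1+4/L$. Define targets and truncated distances by

$$x_0=s_0=0,\qquad x_{j+1}=(b_j+\zeta+e_j,\ 0),\qquad\Delta_j(s)=\min\{\|s-x_j\|,M\}.$$

Every inspection requires a nonnegative first coordinate. At stages $j<k$, action $1$ *advances* and action $0$ *retreats*:

$$f_j(s,1)=\big(b_j+\zeta-L\Delta_j(s),\ 0\big),\qquad f_j(s,0)=\big(b_j+L\Delta_j(s),\ M+2\big).$$

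The two processes $i\in\{0,1\}$ differ only at the last stage, where

$$f_k(s,a)=\big(b_k+\max\{L\Delta_k(s),\ \zeta\mathbb 1\{a=i\}\},\ 0\big).$$

They agree outside $\mathcal U=\{s:\Delta_k(s)\le2\zeta/L\}$. Write $\Delta_j$ for $\Delta_j(s_j)$, and $m_j$ for the first coordinate of the mean at stage $j$.

*Step 1: each process has a reliable policy.* Choose constants $0=d_0<d_1\ll\dots\ll d_k\ll\zeta$, in the order $d_k,\dots,d_1$. At stage $j<k$, advance if $\Delta_j\le d_j$ and retreat otherwise. At the last stage, play $i$.

Suppose the noise energy $\sum_j\|\epsilon_j\|^2$ is at most $2$. After a retreat, all later states have $\Delta=M$ and all later means have $m\ge4$. An abort can thus occur only at a stage $j$ preceded entirely by advances.

For $l<j$ we then have $\|\epsilon_l\|\ge e_l-\Delta_{l+1}$, so $\|\epsilon_l\|^2\ge e_l^2-2e_l\Delta_{l+1}$. The abort requires $\|\epsilon_j\|>m_j$. There are two cases.

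- If $\Delta_j\le d_j$, then $m_j\ge b_j+\zeta/2$, and the energy is at least $1+\zeta^2/4-2\sum_{l\le j}d_l$.
- If $\Delta_j>d_j$, then $m_j\ge b_j+L\Delta_j$. Since $e_{j-1}\le Lb_j$, the energy is at least $1+L^2d_j^2-2\sum_{l<j}d_l$.

By the choice of the $d_l$, both bounds exceed $1+4\iota$ for some $\iota\in(0,1/4)$, which we may decrease freely. A chi-squared tail bound shows that the abort probability is at most $\delta_1^{1+4\iota-o(1)}$.

*Step 2: no policy is reliable in both.* Take any seed and any history with $\Delta_j\le1/R$. We claim that the conditional abort probability, averaged over $i$, is at least $\delta_1^{b_j^2+o(1)}$.

At $j=k$, the chosen action has $m_k\le b_k+L/R$ in one of the processes. At $j<k$, a retreat has $m_j\le b_j+L/R$. An advance lands within $1/R$ of $x_{j+1}$ with probability $\delta_1^{e_j^2+o(1)}$. The claim follows by backward induction. At $j=0$ it gives

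$$\max_ip_i(\pi)\ge\delta_1^{1+o(1)}\qquad\text{for every }\pi.$$

*Step 3: reaching $\mathcal U$ is costly.* We claim that, for small enough $\zeta$, every run that reaches $\mathcal U$ alive satisfies

$$\sum_{l<k}\|\epsilon_l\|^2>\tau+\zeta,\qquad\text{or}\qquad\sum_{l=j}^{k-1}\|\epsilon_l\|^2>\alpha+\zeta+(m_j)_+^2\ \text{ for some }j<k.\tag{5}$$

Suppose such a run satisfies neither condition. Its first $k$ noises then have norm at most $1$. After a retreat we would have $\Delta=M$. A further retreat preserves this, an advance aborts, and states with $\Delta_k=M$ lie outside $\mathcal U$. So the run only advances, and every $\Delta_j$ is below $M$. The triangle inequality and survival give

$$\|\epsilon_j\|\ge L\Delta_j+e_j-\Delta_{j+1},\qquad\|\epsilon_j\|\ge L\Delta_j-b_j-\zeta.$$

If such runs existed for a sequence $\zeta\to0$, we could pass to limits of the bounded numbers $\Delta_j$ and $\|\epsilon_j\|$, with $\Delta_0=\Delta_k=0$. The detour $D_{j+1}=\min\{\Delta_{j+1},b_j+e_j\}$ would have $y_j\le\|\epsilon_j\|$ and $D_j\le\Delta_j$. It would be $\alpha$-admissible with cost at most $\tau$, a contradiction.

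The first event in Eq. 5 has probability at most $\delta_1^{\tau+\zeta-o(1)}$. Given the history up to the action at stage $j$, the second has probability at most

$$\delta_1^{\alpha+\zeta+(m_j)_+^2-o(1)}\le\delta_1^{\alpha+\zeta-o(1)}\,\Phi(-Rm_j).$$

The last factor is the conditional probability of aborting at that stage. Summing over executed stages and runs, a learner with budget $(T,A)$ ever reaches $\mathcal U$ with probability at most

$$T\delta_1^{\tau+\zeta-o(1)}+A\delta_1^{\alpha+\zeta-o(1)}.\tag{6}$$

*Step 4: smoothing.* Convolve each transition in $s$ with a smooth probability kernel supported in a ball of radius $\rho\le\zeta/(1+L)$. This preserves the Lipschitz constant and changes values by at most $L\rho$. The processes still agree outside $\mathcal U$. The limit argument of Step 3 holds uniformly over such $\rho$, since the added errors vanish with $\zeta$. The exponents in Steps 1 and 2 change by $O(\rho)$. For small $\rho$ and large $R$, their bounds become $\delta_1^{1+2\iota}$ and $\delta_1^{1+\iota}$ respectively.

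The transitions are constant outside a bounded set. Multiply them by a smooth cutoff that has a small gradient and equals $1$ on a large ball. They become compactly supported and remain $L$-Lipschitz, and runs whose noises have norm at most $2$ are unaffected.

*Step 5: conclusion.* Set $\delta=\delta_1^{1+2\iota}$, so that Assumption 2 holds. Take $\iota$ and then $c$ small enough that Eq. 6 is $o(1)$ for the stated budget and $(1+2\iota)(1-c)>1+\iota$.

Until $\mathcal U$ is reached, the observations have the same law in both processes. The laws of the returned policy are therefore within $o(1)$ in total variation. By Step 2, no policy has $p\le\delta^{1-c}$ in both processes, and the theorem follows. □

### C.3 Proof of the Formula for Unlimited Aborts

*Proof of Theorem 3.* We have $\chi\ge1$ and $1-\chi\kappa=(1-\kappa)^2(1+\kappa)>0$. Hence $G=(1+L^2)(1-\chi^2\kappa^2)\in(0,1]$. For $k=1$ the only detour costs $e_0^2$, whose largest value is $\kappa^2$.

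Let $k\ge2$ and $\theta=1-G/\Lambda_k$, so that $\theta\ge\chi^2\kappa^2\ge\kappa^2$. A detour of cost at most $\theta$ is admissible when $\alpha\ge\theta$, so we may ignore Eq. 2. We will use

$$e_j+\kappa b_{j+1}/L\le\chi b_j,\qquad\text{with equality when }e_j=\kappa b_j.\tag{7}$$

This holds because the left side increases in $e_j\in[0,\kappa b_j]$ and $\kappa^2/L^2=1-\kappa^2$.

*Lower bound.* Before normalising $b_0$ to $1$, take $e_j=L^{k-1-j}$ for $j\le k-3$, take $b_{k-2}=\chi L$, and let $e_j=\kappa b_j$ in the last two steps. Then $e_j\le Lb_{j+1}$ throughout. By telescoping and Eq. 7,

$$\sum_jL^{k-1-j}y_j\ge\sum_jL^{k-1-j}e_j=\Lambda_k-G=b_0^2.$$

The Cauchy–Schwarz inequality gives $Y_0^2/b_0^2\ge b_0^2/\Lambda_k=\theta$.

*Upper bound.* Restrict to detours with $D_{j+1}\le e_j$. Write $x_+^2=\max_{w\ge0}(2wx-w^2)$ and apply the minimax theorem. The least cost then equals $\sup_{w\ge0}\Sigma_0$, where

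$$\Sigma_j=\sum_{i\ge j}(2e_i\bar w_i-w_i^2),\qquad\bar w_i=\min\{w_i,Lw_{i+1}\},\qquad\bar w_{k-1}=w_{k-1}.$$

Put $M_j=(1-\theta)L^2\Lambda_j/\theta$, so that $M_0=0$. For $j<k$ we have $(1-\theta)\Lambda_{j+1}\le G\le1$, and hence $M_j\in[0,1]$. Direct calculation gives

$$M_{j+1}/L^2=M_j+(1-\theta)/\theta,\qquad g:=1-M_{k-2}=\chi^2/\theta-1/L^2.$$

We prove by backward induction, for $j\le k-2$, that

$$\Sigma_j\le\theta b_j^2-w_j^2+(1-M_j)\bar w_j^2\le\theta b_j^2-M_jw_j^2.\tag{8}$$

The second inequality follows from $\bar w_j\le w_j$.

For $j=k-2$, abbreviate $e=e_j$, $b'=b_{j+1}$, $\bar w=\bar w_j$ and $w'=w_{j+1}\ge\bar w/L$. Since $e_{k-1}\le\kappa b'$, it suffices to show

$$2e\bar w+2\kappa b'w'-w'^2\le\theta(e^2+b'^2)+g\bar w^2\qquad\text{whenever }e\le Lb'.$$

If $\bar w\ge L\kappa b'$, the left side is largest at $w'=\bar w/L$. By Eq. 7 it is then at most $2\chi b_j\bar w-\bar w^2/L^2\le\theta b_j^2+g\bar w^2$.

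If $\bar w<L\kappa b'$, the left side is at most $2e\bar w+\kappa^2b'^2$. We must show that

$$\theta e^2+(\theta-\kappa^2)b'^2+g\bar w^2-2e\bar w\ge0.$$

Decrease $b'$ to $\max\{e/L,\bar w/(L\kappa)\}$. If it stops at $e/L$, increase $\bar w$ to $\kappa e$. Neither move increases the expression, because $\theta\ge\kappa^2$ and $g\le1$. We end with $\bar w=L\kappa b'$, where the first case shows that the expression is nonnegative.

For $j<k-2$, use $2e_j\bar w_j\le\theta e_j^2+\bar w_j^2/\theta$, the induction hypothesis and $w_{j+1}\ge\bar w_j/L$. They give

$$\Sigma_j\le\theta b_j^2-w_j^2+\big(1/\theta-M_{j+1}/L^2\big)\bar w_j^2,$$

which is Eq. 8. At $j=0$ we obtain $\Sigma_0\le\theta$. □

### C.4 Proof of the Deep-Cascade Laws

*Proof of Theorem 4.* Part (c) follows from Theorem 3, since $\theta_H(\alpha)\ge\theta_H^{\rm free}$ and $\Lambda_k\to\infty$.

*Part (a).* Here $\kappa\le1/2$. Let $z=(1-\kappa)/2$ and $D_{j+1}=z(b_j+e_j)$ for $j\le k-2$. Since

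$$L^2\le\frac13\le\frac{b_j-e_j}{b_j+e_j},$$

we have $L(b_j+e_j)\le b_{j+1}$. Thus $LD_j\le zb_j$ for all $j$. It follows that $y_j\le(1-z)e_j$ for $j\le k-2$, and $y_{k-1}\le(z+\kappa)b_{k-1}=(1-z)b_{k-1}$. Hence $Y_j\le(1-z)b_j\le b_j-LD_j$. The detour is $0$-admissible and costs at most $(1+\kappa)^2/4$.

*Part (b): the exponent.* For $x\in(0,\kappa]$, write $\omega=\sqrt{1-x^2}$ and $\psi=x/(L\omega)\in(x,1]$. Then $F(x)=(1-x)(1+\psi)>\omega^2$. Also $F(\kappa)=2-2\kappa<1$, while

$$F(x)=1+(1/L-1)x+O(x^2)\qquad(x\to0).\tag{9}$$

The maximum defining $\beta$ is therefore attained, and $\beta\in(0,1)$.

*Part (b): the saving is at most $C_L\alpha^\beta$.* Take the profile $b_j=\omega^j$, $e_j=xb_j$, and any $\alpha$-admissible detour. With $Y_k=0$, put

$$S_j=b_j-Y_j,\qquad E_j=LD_j,\qquad W_j=S_j+\psi E_j.$$

By the Cauchy–Schwarz inequality, $Y_j\ge xy_j+\omega Y_{j+1}$, while $b_j=xe_j+\omega b_{j+1}$. Subtracting gives $S_j+xE_j\le\omega W_{j+1}$. Combine this with the identity

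$$(1+x)W_j=(1+\psi)(S_j+xE_j)+(\psi-x)(E_j-S_j)$$

to obtain

$$W_j\le\frac{F(x)}{\omega}W_{j+1}+(E_j-S_j)_+,\qquad W_k=\omega^k,\qquad W_0=1-Y_0.\tag{10}$$

If $\alpha=0$, then $E_j\le b_j$ as in Lemma 5, and Eq. 2 gives $E_j\le S_j$. So $1-Y_0\le F(x)^k$. Taking $x=\kappa$ proves the bound on $\theta_H(0)$.

Now let $\alpha>0$ be small, let $x$ attain $\beta$, and let $k$ be the largest integer with $\omega^k\ge8\sqrt\alpha$. Put $t_j=\sqrt\alpha/b_j\le\omega^{k-j}/8$. We bound $E_j-S_j$ in two cases.

- If $Y_j\ge b_j/2$, then Eq. 2 gives $b_j-E_j\ge\sqrt{Y_j^2-\alpha}\ge Y_j-\alpha/Y_j$. Hence $E_j-S_j\le2\alpha/b_j$.
- If $Y_j<b_j/2$, then $W_j>b_j/2$. When $E_j\le b_j$, Eq. 2 gives $E_j-S_j\le\sqrt\alpha$. When $E_j>b_j$, we have $E_j-b_j\le y_j\le Y_j\le\sqrt\alpha$. In both situations $E_j-S_j\le2\sqrt\alpha\le4t_jW_j$.

Iterating Eq. 10 for the positive parts of the $W_j$ yields

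$$1-Y_0\le\prod_{j<k}(1-4t_j)^{-1}\Big(F(x)^k+2\alpha\sum_{j<k}\big(F(x)/\omega^2\big)^j\Big).$$

The product is bounded. Since $F(x)>\omega^2$ and $\omega^{2k}\asymp\alpha$, the right side is $O(F(x)^k)=O(\omega^{2k\beta})=O(\alpha^\beta)$. Enlarging $C_L$ covers the remaining values of $\alpha$.

*Part (b): the saving is at least $c_L\alpha^\beta$.* Fix any profile. Let $n$ be the first index below $k$ with $b_n^2\le\alpha$, or $n=k-1$ if there is none. Then $b_n^2\ge(1-\kappa^2)\alpha$.

Let $\bar\theta=1-G(1-L^2)<1$, and let $z_n\le\min\{L,(1-\sqrt{\bar\theta})/2\}$ be a small constant depending only on $L$. We choose $0<z_0\le\dots\le z_n$, put $D_j=z_jb_j/L$ for $0<j\le n$, and ensure that

$$Y_j\le(1-z_j)b_j\qquad(j\le n).\tag{11}$$

Beyond $n$, use the detour of Theorem 3 for the tail of the profile, scaled by $b_n$. Then $Y_n\le\sqrt{\bar\theta}\,b_n+LD_n\le(1-z_n)b_n$. Eq. 2 holds for $j>n$ because $Y_j^2\le b_n^2\le\alpha$. For $j\le n$ it follows from Eq. 11.

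For the step from $j+1$ to $j$, write $x=e_j/b_j$, $\omega=b_{j+1}/b_j$, $z=z_j$, $z'=z_{j+1}$ and $g=z'\omega/L-z$. It suffices to have

$$(x-g)_+^2+(1-z')^2\omega^2\le(1-z)^2.$$

If $x\le g$, this follows from $z\le z'$. If $x>g$, it is equivalent to

$$g^2+z'^2\omega^2-z^2\le2(1+x)\big(z'F(x)-z\big).\tag{12}$$

Fix a small $x_0>0$ depending only on $L$, and choose $z$ as follows.

- If $x\le x_0$, take $z=z'$. Then $0<g\le z'(1/L-1)$. When $x>g$, the left side of Eq. 12 is at most $xz'(1/L-1)$, so Eq. 12 follows from Eq. 9.
- If $x>x_0$, take $z=z'\omega^{2\beta}(1-C'z')$ with $C'=1/\kappa^2$. Since $F(x)\ge\omega^{2\beta}\ge1-\kappa^2$, the right side of Eq. 12 is at least $2z'^2/L^2$. The left side is at most this, because $|g|\le z'/L$.

Each step of the second kind shrinks $z$ by a factor at most $(1-x_0^2)^\beta<1$. The product of the factors $1-C'z'$ is therefore bounded below by a positive constant. Hence $z_0\ge c\,b_n^{2\beta}\ge c_L\alpha^\beta$. The detour costs at most $(1-z_0)^2\le1-c_L\alpha^\beta$, for every profile of every length. □
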